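\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\def\bE{{\mathbf{E}}}
\def\bR{{\mathbf{R}}}
\def\Prob{{\mathrm{Prob}}}
\def\KL{{\mathrm{KL}}}
\def\MI{{\mathrm{I}}}
\def\sign{{\mathrm{sign}}}
\def\cB{{\mathcal B}}
\def\cF{{\mathcal F}}
\def\cL{{\mathcal L}}
\def\cN{{\mathcal N}}
\def\cS{{\mathcal S}}
\def\cT{{\mathcal T}}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\title{Online bounds under feedback:\\ The price of convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Gaussian linear model with fixed regressors, a linear form of a parameter from a convex set is recovered near-optimally by an affine estimate. We determine how much of this fact survives when the regressors react to past noise in an unknown way. Our model has $\kappa$ parameters in a convex compact set, conditionally sub-Gaussian noise, and a known finite set of possible regressor sequences. We prove that for any estimate there exists a convex confidence set, built from non-anticipating linear statistics, which matches its error bound on all these sequences within a factor $\kappa^{1/3}$, up to logarithms. The factor is $\kappa^{1/4}$ when the parameter set is centrally symmetric. Neither exponent can be reduced: in suitable models, a simple nonlinear estimate of one coordinate improves by these factors, up to logarithms, on the guaranteed accuracy of every affine estimate and of every confidence set obtained from a convex region for the noise. With at most $2\kappa$ scalar observations and failure probability $e^{-c\kappa}\le\epsilon\le1/\kappa$, the worst-case factors have the exact orders $(\kappa/\ln(1/\epsilon))^{1/3}$ and $(\kappa/\ln(1/\epsilon))^{1/4}$.
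\end{abstract}

\section{Introduction}

Our purpose is to find out how close to optimal convex confidence sets can be when regressors depend on past observations. Juditsky, Nemirovski, Xie and Xu \cite{JNXX} build such sets from \emph{policies}. A policy assigns a weight to each observation without looking ahead, so that the weighted sum of the noises is a martingale. For an affine link this gives a pair of linear inequalities on the parameter, and a family of policies gives a convex confidence set which is valid under any feedback. The experiments in \cite{JNXX} show that the choice of policies matters a great deal, and non-anticipation is named there as the obstacle to choosing them well. Whether even the best family comes close to the statistical limit is not addressed.

We answer this question for linear models with $\kappa$ parameters in a convex compact set, sub-Gaussian noise, and an arbitrary finite set of possible regressor sequences. Up to logarithmic factors, the answer is as follows.
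\begin{itemize}
\item The error bound of any estimate, in any seminorm, is matched by some family of policies within a factor $\kappa^{1/3}$. The factor is $\kappa^{1/4}$ for centrally symmetric parameter sets (Proposition \ref{prop:upper}).
\item Both exponents are attained, already in the estimation of one coordinate. The loss is shared by all affine estimates and by the guaranteed radius of every confidence set which confines the noise to a convex region (Proposition \ref{prop:lower}).
\item Policies match each of these convex procedures within a logarithmic factor (Proposition \ref{prop:convex}). Thus the polynomial loss is caused by convexity, while non-anticipation costs little.
\end{itemize}
The upper bounds assert that good policies exist. We do not give an efficient algorithm for finding them.

Without feedback the corresponding factor for a linear form is an absolute constant. This is Donoho's theorem \cite{Donoho}, extended to other observation schemes in \cite{JN09}; see \cite{JN20} for polyhedral estimates, and \cite{CaiLow} for the failure of affine procedures on nonconvex parameter sets. Under feedback, the self-normalized ellipsoid of \cite{AYPS} yields the factor $\kappa^{1/2}$, up to logarithms, and we know of no better general guarantee. Non-anticipating weights were used for debiasing in \cite{DMST,KDLMW}. The lower bounds in \cite{KDLMW,Lattimore} (see also \cite{LYGKZ}) show that on specially built designs \emph{every} estimate loses $\kappa^{1/2}$ relative to the fixed-design accuracy. Bias correction under linear feedback is studied in \cite{MS}, and optimal conditional inference in batched experiments in \cite{CA}. The comparison made here is a different one: whatever the set of possible regressors, policies are measured against the best estimate which faces the same feedback.

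Several of our tools are borrowed. The proofs of the upper bounds use the innovations idea of filtering theory \cite{Kailath}. A fourth root of the dimension is familiar from chi-square confidence balls \cite{Li}, and a test of that kind appears in our second example. Both examples use the standard list-decoding argument for random codes \cite{Elias}.

Section \ref{sec:model} describes the model, and Section \ref{sec:convex} the convex procedures. Section \ref{sec:guar} contains the upper bounds, and Section \ref{sec:ill} the two examples which attain them.

\vspace{.1in}
\noindent{\bf Notation:} $c$ and $C$ are positive absolute constants which may change from line to line. For a sequence of blocks $x_1,x_2,\ldots$ we put $x^t=(x_1,\ldots,x_t)$. The entrywise product is $x\circ y$. We write $\KL$ for Kullback--Leibler divergence and $\MI(\cdot\,;\cdot)$ for mutual information. Throughout, $\epsilon\in(0,1/8]$ is fixed and $\ell=\ln(1/\epsilon)$.

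\section{Linear Models with Feedback}\label{sec:model}

\subsection{Situation and goal}

We work with the identity-link, sub-Gaussian version of the model in \cite{JNXX}.
\begin{quote}
At time $t=1,\ldots,N$ we see a $\kappa\times n_t$ matrix $H_t$ and then the response $\zeta_t=H_t^T\beta+\xi_t$. With $H=[H_1,\ldots,H_N]$ and $n=\sum_tn_t$, this reads
\[
\zeta=H^T\beta+\xi\in\bR^n .
\]
We know that
\begin{itemize}
\item $\beta$ lies in a given convex compact set $\cB\subset\bR^\kappa$ of Euclidean diameter $R>0$;
\item $H$ lies in a given finite set $\cS$ of \emph{scenarios}, for instance the set of all Boolean matrices;
\item the pair $(H,\xi)$ is \emph{admissible}: for all $t$ and $h\in\bR^{n_t}$,
\begin{equation}\label{eq:subg}
\bE\{\exp\{h^T\xi_t\}\,|\,H^t,\xi^{t-1}\}\le\exp\{\|h\|_2^2/2\}.
\end{equation}
\end{itemize}
The rule which generates the next regressor is unknown and may vary with $\beta$. We want to recover $\beta$ in a given seminorm $\|\cdot\|$. The main case is $\|x\|=|g^Tx|$.
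\end{quote}
An admissible pair is called \emph{Gaussian} if $\xi_t\sim\cN(0,I)$ conditionally on $(H^t,\xi^{t-1})$, for every $t$.

\begin{definition}[Error bound]
A function $r:\cS\to(0,\infty)$ is an error bound of an estimate $\widehat\beta(H,\zeta)$ if $\Prob\{\|\widehat\beta-\beta\|>r(H)\}\le\epsilon$ for all $\beta\in\cB$ and all admissible pairs. It is a Gaussian error bound if this is required for Gaussian pairs only.
\end{definition}

We shall use two standard consequences of (\ref{eq:subg}). If $h$ is a function of $(H^t,\xi^{t-1})$ and $a\ge0$, then
\begin{equation}\label{eq:tails}
\Prob\{|h^T\xi_t|>a\|h\|_2\}\le2e^{-a^2/2},\qquad \bE\exp\{\|\xi_t\|_2^2/4\}\le2^{n_t/2}.
\end{equation}
The second follows by averaging (\ref{eq:subg}) over $h\sim\cN(0,I/2)$.

\subsection{Connection with fixed design}

When $\cS$ is a singleton there is no feedback, and for a linear form the best affine estimate is minimax within an absolute constant \cite{Donoho}. For general $\cS$, a deterministic scenario with independent standard Gaussian noise is still a Gaussian pair, so fixed-design lower bounds remain in force. Put
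\begin{equation}\label{eq:D}
D=1+\min\Big\{n,\ \max_{H\in\cS}\ln\det(I+R^2HH^T)\Big\}.
\end{equation}
Thus $D$ is at most $\kappa$ times a factor logarithmic in the scale of the problem. Comparing the ellipsoid of \cite{AYPS}, or a Euclidean ball for $\xi$, with the fixed-design two-point bound shows that convex confidence sets lose at most a factor $C(1+D/\ell)^{1/2}$. This is the benchmark to be improved.

\section{Convex error bounds}\label{sec:convex}

\noindent{\bf Regions.} A \emph{region} is a family $K=\{K_H:H\in\cS\}$ of closed convex subsets of $\bR^n$, symmetric about the origin. It is \emph{reliable} if $\Prob\{\xi\notin K_H\}\le\epsilon$ for all admissible pairs, and \emph{Gaussian-reliable} if this holds for all Gaussian pairs. Symmetry is a mild requirement, since passing to $K_H\cap(-K_H)$ at most doubles $\epsilon$. A reliable region yields the $(1-\epsilon)$-confidence set
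\[
\Delta(H,\zeta)=\{x\in\cB:\ \zeta-H^Tx\in K_H\}.
\]
Its \emph{guaranteed radius} is
\begin{equation}\label{eq:rho}
\rho_K(H)=\max\{\|b\|:\ b\in\cB_0,\ H^Tb\in K_H\},\qquad \cB_0=\tfrac12(\cB-\cB).
\end{equation}
The diameter of $\Delta$ never exceeds $2\rho_K(H)$, and this cannot be improved. Indeed, let $b=(\beta^+-\beta^-)/2$ be a maximizer, with $\beta^\pm\in\cB$, and let the true parameter be $(\beta^++\beta^-)/2$. With zero noise the diameter equals $2\rho_K(H)$. With $H$ fixed and noise $\cN(0,I/4)$, it is at least $\rho_K(H)$ with probability at least $1-\epsilon$.

\vspace{.1in}
\noindent{\bf Policies.} A \emph{policy} is a map $E:\cS\to\bR^n$ whose $t$-th block depends on $H^t$ only. Put
\[
\psi_E(H,z)=|E(H)^Tz|-\tfrac12\|E(H)\|_2^2 .
\]
Iterating (\ref{eq:subg}) for $E$ and $-E$ gives $\bE\exp\{\psi_E(H,\xi)\}\le2$. Finitely many policies $E^\iota$ with weights $\pi_\iota>0$, $\sum_\iota\pi_\iota\le1$, therefore define two reliable regions:
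\begin{align}
K_H&=\Big\{z:\ \sum\nolimits_\iota\pi_\iota\exp\{\psi_{E^\iota}(H,z)\}\le2/\epsilon\Big\},\label{eq:mix}\\
K_H&=\Big\{z:\ |E^\iota(H)^Tz|\le\tfrac12\|E^\iota(H)\|_2^2+\ln\big(2/(\pi_\iota\epsilon)\big)\ \ \forall\iota\Big\}.\label{eq:poly}
\end{align}
We call (\ref{eq:mix}) a \emph{mixture region}; it is an instance of the method of mixtures used in \cite{AYPS}. The \emph{polyhedral region} (\ref{eq:poly}) is the sub-Gaussian form of the construction in \cite{JNXX}, with the failure probability divided unequally among the policies.

\vspace{.1in}
\noindent{\bf Affine estimates.} Let $\widehat\beta=w_H+W_H\zeta$, where the coefficients may depend on the whole of $H$. Least squares, ridge regression and the decorrelated estimate of \cite{DMST} have this form. If $r$ is a Gaussian error bound of $\widehat\beta$, then
\begin{equation}\label{eq:affine}
K_H=\{z:\|W_Hz\|\le2r(H)\}\ \hbox{ is Gaussian-reliable, and }\ \rho_K\le3r .
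\end{equation}
To see this, fix $H$ and $\beta$. The noise vectors for which the error is at most $r(H)$ form a convex set of Gaussian measure greater than $1/2$, so this set contains the origin. Hence $\|w_H+W_HH^T\beta-\beta\|\le r(H)$ on $\cB$. Consequently an error of at most $r(H)$ implies $\|W_H\xi\|\le2r(H)$, and $\|W_HH^Tb-b\|\le r(H)$ on $\cB_0$. These two facts give (\ref{eq:affine}).

\section{Performance Guarantees}\label{sec:guar}

\subsection{Comparison with arbitrary estimates}

Let $D$ be as in (\ref{eq:D}), let $v=\kappa+\ln|\cS|$, and put
\[
\Theta=\begin{cases}1+(D/\ell)^{1/4}&\hbox{if $\cB$ is centrally symmetric,}\\[2pt]
1+(D/\ell)^{1/4}+(\kappa/\ell)^{1/3}&\hbox{otherwise.}\end{cases}
\]

\begin{proposition}[Policies against all estimates]\label{prop:upper}
In the situation of Section \ref{sec:model}, let $r$ be a Gaussian error bound of an arbitrary estimate. Then
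\par{\rm(i)} there is a mixture region $K$ with $\rho_K(H)\le C\Theta\,r(H)$ for all $H\in\cS$;
\par{\rm(ii)} there is a polyhedral region $K$ with $\rho_K(H)\le C\big(\Theta+\sqrt{\ell^{-1}\ln v}\big)r(H)$ for all $H\in\cS$.
\end{proposition}

\noindent{\bf Remark.} The competing estimate has to cope with Gaussian noise only, while the regions are reliable for all admissible noise. The region depends on $r$, and taking $r$ constant gives a comparison with the minimax risk. The number of scenarios does not enter (i), and enters (ii) through an iterated logarithm. \hfill$\Box$

\vspace{.1in}
The proof has two parts. If no good family of policies exists, duality produces a random signal which no policy detects. We then show that a small multiple of this signal can be imitated by pure noise with suitable feedback, so that no estimate detects it.

\begin{definition}[Hidden signal]
A random pair $(H,b)\in\cS\times\cB_0$ is $L$-hidden if $\bE\exp\{\psi_E(H,H^Tb)\}\le e^L$ for every policy $E$.
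\end{definition}

\begin{lemma}\label{lem:alt}
Let a compact set $\cT\subset\cS\times\cB_0$ support no $L$-hidden pair.
\par{\rm(i)} If $L\ge\ln(2/\epsilon)$, some mixture region satisfies $H^Tb\notin K_H$ for all $(H,b)\in\cT$.
\par{\rm(ii)} If $L\ge\ln(v/\epsilon)+C$, some polyhedral region satisfies $5H^Tb\notin K_H$ for all $(H,b)\in\cT$.
\end{lemma}

\noindent{\bf Proof.} We may assume $\cT\neq\emptyset$. In the space of continuous functions on $\cT$, consider the convex hull of the functions $\exp\{\psi_E(H,H^Tb)\}$ and the open convex set $\{f:\min f>e^L\}$. If they were disjoint, a nonzero measure would separate them. This measure is nonnegative, because the second set is stable under adding nonnegative functions. After normalization it would be the law of an $L$-hidden pair. Hence there are finitely many policies and a probability vector $\pi$ such that, with $\psi_\iota=\psi_{E^\iota}$,
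\begin{equation}\label{eq:cover}
\sum\nolimits_\iota\pi_\iota\exp\{\psi_\iota(H,H^Tb)\}>e^L\qquad\forall(H,b)\in\cT .
\end{equation}
This proves (i).

For (ii), put $j_0=\lfloor L\rfloor-1\ge2$ and $A_j(H,b)=\{\iota:\psi_\iota(H,H^Tb)\ge j\}$. For every $(H,b)\in\cT$ there is an integer $j\ge j_0$ with $\pi(A_j(H,b))>e^{-2j}$. Otherwise the sum in (\ref{eq:cover}) would be at most $e^{j_0}+\sum_{j\ge j_0}e^{1-j}\le e^L$. Only finitely many $j$ occur, since $\cT$ is compact.

Fix $j$, $H$ and $d\ge\kappa$ indices. The trace of $A_j(H,b)$ on these indices is determined by the position of $b$ relative to at most $2d$ hyperplanes in $\bR^\kappa$, so there are at most $(Cd/\kappa)^\kappa$ traces. Shattering $d$ indices therefore requires $2^d\le|\cS|(Cd/\kappa)^\kappa$, and the family $\{A_j(H,b)\}_{H,b}$ has VC dimension at most $Cv$.

By the theorem of Haussler and Welzl \cite{HW}, for a family of VC dimension at most $V\ge1$ and $\delta\le1/2$, some set of at most $CV\delta^{-1}\ln(1/\delta)$ points meets all members of probability greater than $\delta$. Take such a set for each relevant $j$, with $\delta=e^{-2j}$. It has at most $Cve^{3j}$ elements, and we give each of them the new weight $(2/\epsilon)e^{-4j}$. The new weights sum to at most $Cv\epsilon^{-1}e^{-j_0}\le1$, and the corresponding constraints in (\ref{eq:poly}) read $\psi_\iota(H,z)\le4j$. For $(H,b)\in\cT$, some policy selected at some level $j$ has $\psi_\iota(H,H^Tb)\ge j$. Then $\psi_\iota(H,5H^Tb)\ge5j>4j$. \qed

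\begin{lemma}\label{lem:hidden}
Let $(H,b)$ be $L$-hidden, and let $X=H^Tb$, with blocks $X_t=H_t^Tb$.
\par{\rm(i)} $\bE\|X\|_2^2\le C(L+D)$.
\par{\rm(ii)} Let $W$ be a random vector on the same probability space, and let $\widehat X_t=\bE\{X_t|\cF_t\}$ for some $\sigma$-fields $\cF_t\subset\sigma(W,H^t)$. Then $\bE\|\widehat X\|_2^2\le2L+2\,\MI(W;(H,b))$.
\end{lemma}

\noindent{\bf Proof.} For every policy,
\begin{equation}\label{eq:hid}
\bE\exp\{E(H)^TX-\|E(H)\|_2^2/2\}\le e^L .
\end{equation}
(i): Averaging (\ref{eq:hid}) over the constant policies $E\equiv z$, $z\sim\cN(0,I_n)$, gives $2^{-n/2}\bE\exp\{\|X\|_2^2/4\}\le e^L$. Averaging over the policies $E(H)=H^Tz$, $z\sim\cN(0,R^2I_\kappa)$, gives, with $V=HH^T$,
\[
\bE\Big\{\det(I+R^2V)^{-1/2}\exp\big\{\tfrac12b^TV(V+R^{-2}I)^{-1}Vb\big\}\Big\}\le e^L .
\]
Here $V(V+R^{-2}I)^{-1}V\succeq V-R^{-2}I$ and $\|b\|_2\le R$, so the quadratic form is at least $\|X\|_2^2-1$. Jensen's inequality, applied to both bounds, proves (i).

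(ii): Write $\widehat X_t=\phi_t(W,H^t)$. For each fixed $w$, the map $\phi(w,\cdot)$ is a policy. Let $f=\phi(W,H)^TX-\|\phi(W,H)\|_2^2/2$. By (\ref{eq:hid}), the mean of $e^f$ under the product of the laws of $W$ and $(H,b)$ is at most $e^L$. The Donsker--Varadhan inequality $\bE_Pf\le\KL(P\|Q)+\ln\bE_Qe^f$ gives $\bE f\le L+\MI(W;(H,b))$. Finally $\bE f=\frac12\bE\|\widehat X\|_2^2$, since $\bE\widehat X_t^TX_t=\bE\|\widehat X_t\|_2^2$. \qed

\vspace{.1in}
\noindent{\sl Proof} of Proposition \ref{prop:upper}. Let $L=\ln(2/\epsilon)$ in case (i), and $L=\ln(v/\epsilon)+C$ in case (ii). Let $s=1/m$, where the positive integer $m$ will be chosen below, and put
\[
\cT=\{(H,b)\in\cS\times\cB_0:\ s\|b\|\ge3r(H)\}.
\]
Suppose that $\cT$ supports an $L$-hidden pair $(H,b)$, and let $X=H^Tb$.

\smallskip
\emph{Step 1: a base point which says little about the signal.} We construct a random vector $\theta$ such that
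\begin{equation}\label{eq:base}
\theta\in\cB,\qquad\theta+sb\in\cB,\qquad\MI(\theta;(H,b))\le I_0,
\end{equation}
where $I_0=0$ for centrally symmetric $\cB$ and $I_0=s\kappa$ otherwise. In the symmetric case take the center of $\cB$.

In general, write measurably $b=(\beta^+-\beta^-)/2$ with $\beta^\pm\in\cB$. Let $T_1=(H,b)$, let $T_2,\ldots,T_m$ be independent copies of $T_1$, and let $\beta_i^\pm$ correspond to $T_i$. Let $U$ be independent of them and uniform on $\cB$, volumes being taken in the affine hull of $\cB$. Put
\[
\theta=\frac12U+\frac1{2m}\sum_{i=1}^m\beta_i^- .
\]
Adding $sb$ replaces $\beta_1^-$ by $\beta_1^+$, so both $\theta$ and $\theta+sb$ lie in $\cB$. The differential entropy of $\theta$ is at most $\ln\mathrm{vol}(\cB)$, and given $T_1,\ldots,T_m$ it equals $\ln\mathrm{vol}(\cB/2)$. By independence of the $T_i$ and symmetry,
\[
m\,\MI(\theta;T_1)=\sum\nolimits_i\MI(\theta;T_i)\le\MI(\theta;(T_1,\ldots,T_m))\le\kappa\ln2,
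\]
which proves (\ref{eq:base}).

\smallskip
\emph{Step 2: two models which the estimate tells apart.} Let $Y=sX+Z$, where $Z\sim\cN(0,I_n)$ is independent of $(\theta,H,b)$, and let $P$ be the law of $(\theta,H,Y)$. Define another law $Q$ by generating $\theta,H_1,Y_1,\ldots,H_N,Y_N$ in this order. The law of $\theta$, and the conditional law of $H_t$ given $(\theta,H^{t-1},Y^{t-1})$, are those under $P$; we take versions which keep $H$ in $\cS$. Each $Y_t$, however, is a fresh standard Gaussian vector. Consider the event
\[
\mathcal A=\{\|\widehat\beta(H,H^T\theta+Y)-\theta\|>r(H)\}.
\]
Under $Q$, conditionally on $\theta$, the pair $(H,Y)$ is Gaussian and the parameter is $\theta$. Hence $Q(\mathcal A)\le\epsilon$. In the construction of $P$, conditionally on $(\theta,H,b)$, the data have fixed design, noise $Z$ and parameter $\theta+sb$. Since $s\|b\|\ge3r(H)$, we get $P(\mathcal A)\ge1-\epsilon$. Therefore
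\begin{equation}\label{eq:kllow}
\KL(P\|Q)\ge(1-2\epsilon)\ln\frac{1-\epsilon}{\epsilon}\ge\frac\ell2 .
\end{equation}

\smallskip
\emph{Step 3: the two models are close.} Under $P$, given $(\theta,H^t,Y^{t-1})$, the vector $Y_t$ has the density
\[
p_t(y)=\bE\big\{\exp\{sy^TX_t-s^2\|X_t\|_2^2/2\}\,\big|\,\theta,H^t,Y^{t-1}\big\}
\]
with respect to the standard Gaussian measure $\mu$. By the Bayes formula, $\nabla\ln p_t(Y_t)=s\widehat X_t$, where $\widehat X_t=\bE\{X_t|\theta,H^t,Y^t\}$. The chain rule and the Gaussian logarithmic Sobolev inequality $\int p\ln p\,d\mu\le\frac12\int\|\nabla\ln p\|_2^2\,p\,d\mu$ \cite{Gross} give
\[
\KL(P\|Q)=\sum_t\bE\int p_t\ln p_t\,d\mu\le\frac{s^2}2\bE\|\widehat X\|_2^2 .
\]
Apply Lemma \ref{lem:hidden} with $W=(\theta,Y)$. By (\ref{eq:base}) and the usual bound for the Gaussian channel, $\MI(W;(H,b))\le I_0+\frac{s^2}2\bE\|X\|_2^2$. Thus
\begin{equation}\label{eq:klup}
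\KL(P\|Q)\le s^2(L+I_0)+\frac{s^4}2\bE\|X\|_2^2\le C\big(s^2L+s^2I_0+s^4D\big).
\end{equation}

\smallskip
\emph{Step 4: conclusion.} Recall that $s^2I_0$ is either $0$ or $s^3\kappa$. For $m=\lceil C(\Theta+\sqrt{L/\ell})\rceil$ with $C$ large, (\ref{eq:klup}) contradicts (\ref{eq:kllow}). So $\cT$ supports no $L$-hidden pair, and Lemma \ref{lem:alt} supplies a region $K$. If $b\in\cB_0$ and $H^Tb\in K_H$, then $(H,b)\notin\cT$ in case (i), and $(H,b/5)\notin\cT$ in case (ii). In both cases $\|b\|\le15m\,r(H)$. \qed

\subsection{Comparison with convex bounds}

Against competitors which are themselves convex, the factor is much smaller.

\begin{proposition}[Policies against convex procedures]\label{prop:convex}
For every Gaussian-reliable region $K$ there is a mixture region $K'$ with
\[
\rho_{K'}(H)\le C\ln(2+D/\ell)\,\rho_K(H)\qquad\forall H\in\cS .
\]
A polyhedral region achieves the same with $\sqrt{\ell^{-1}\ln v}$ added to the logarithm.
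\end{proposition}

\noindent{\bf Remark.} By (\ref{eq:affine}), this covers affine estimates with anticipating coefficients. The statement is a sequential relative, with a logarithmic loss, of Talagrand's comparison of sub-Gaussian with Gaussian vectors \cite{Talagrand}. \hfill$\Box$

\vspace{.1in}
\noindent{\bf Proof.} Let $\|\cdot\|_H$ be the gauge of $K_H$. Every symmetric slab containing $K_H$ has Gaussian measure at least $1-\epsilon$, whence $\|z\|_H\le C\|z\|_2/\sqrt\ell$.

\smallskip
\emph{Step 1: $\bE\|\xi\|_H\le C$ for every Gaussian pair.} We adapt Fernique's argument \cite{Fernique}. Let $q(a)$ be the supremum of $\Prob\{\|\xi\|_H>a\}$ over Gaussian pairs, so that $q(1)\le1/8$. Given such a pair, take an independent $\xi'\sim\cN(0,I_n)$ and put $\xi_\pm=(\xi\pm\xi')/\sqrt2$. Let $V_N(H,z)$ be the indicator of $\|z\|_H>a$, and define backwards
\[
V_{t-1}(H^{t-1},z^{t-1})=\max_{H_t}\bE_{z_t\sim\cN(0,I)}V_t(H^t,z^t),
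\]
the maximum being over continuations within $\cS$. The maximizers define a Gaussian pair, so $V_0\le q(a)$. Given the past and $H_t$, the $t$-th blocks of $\xi_+$ and $\xi_-$ are independent standard Gaussian vectors. Hence $V_t(H^t,\xi_+^t)V_t(H^t,\xi_-^t)$ is a supermartingale, and both $\|\xi_\pm\|_H$ exceed $a$ with probability at most $q(a)^2$.

They do so whenever $\|\xi\|_H>1+\sqrt2a$ and $\|\xi'\|_H\le1$. Therefore $\frac78q(1+\sqrt2a)\le q(a)^2$. With $a_0=1$ and $a_{j+1}=1+\sqrt2a_j$ we get $\frac87q(a_j)\le7^{-2^j}$, so $\int_0^\infty q(a)\,da\le C$.

\smallskip
\emph{Step 2: repeated filtering.} Let $(H,b)$ be $L$-hidden, and let $X^{(0)}=X=H^Tb$. With fresh standard Gaussian vectors $Z^{(j)}$, define
\[
Y^{(j)}=\tfrac12X^{(j-1)}+Z^{(j)},\quad\cF_t^{(j)}=\sigma(H^t,Y_1^{(j)},\ldots,Y_t^{(j)}),\quad X_t^{(j)}=\bE\{X_t^{(j-1)}|\cF_t^{(j)}\}.
\]
For $j\ge2$, the field $\cF_t^{(j)}$ is contained in the one generated by $\cF_t^{(j-1)}$ and the independent vector $Z^{(j)}$. By induction, $X_t^{(j)}=\bE\{X_t|\cF_t^{(j)}\}$. Since $\MI(Y^{(j)};(H,b))\le\frac18\bE\|X^{(j-1)}\|_2^2$, Lemma \ref{lem:hidden} gives $\bE\|X^{(j)}\|_2^2\le2L+\frac14\bE\|X^{(j-1)}\|_2^2$, and so
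\[
\bE\|X^{(J)}\|_2^2\le C(L+4^{-J}D).
\]
Fix $j$. Given $(H,Y^{(j)})$, draw $\widetilde Z_t$, independently over $t$, from the conditional law of $Z_t^{(j)}$ given $\cF_t^{(j)}$. The law of $\widetilde Z_t$ given $(\cF_{t-1}^{(j)},H_t,\widetilde Z^{t-1})$ is that of $Z_t^{(j)}$ given $(\cF_{t-1}^{(j)},H_t)$, which is $\cN(0,I)$. Thus $(H,\widetilde Z)$ is a Gaussian pair, as is $(H,Z^{(j)})$. Also $\bE\{\widetilde Z|H,Y^{(j)}\}=Y^{(j)}-\frac12X^{(j)}$, that is,
\[
X^{(j-1)}-X^{(j)}=2\big(\bE\{\widetilde Z|H,Y^{(j)}\}-Z^{(j)}\big).
\]
By Jensen's inequality and Step 1, $\bE\|X^{(j-1)}-X^{(j)}\|_H\le C$. Summing up to $J=\lceil\ln(2+D/\ell)\rceil$, we obtain
\[
\bE\|X\|_H<A:=C\big(\ln(2+D/\ell)+\sqrt{L/\ell}\big),
\]
where we may assume $A\ge1$. Hence the set $\{(H,b)\in\cS\times\cB_0:\|H^Tb\|_H\ge A\}$ supports no $L$-hidden pair. Take $L$ as in the previous proof and $K'$ from Lemma \ref{lem:alt}. If $b\in\cB_0$ and $H^Tb\in K'_H$, then $b/(5A)$ is feasible in (\ref{eq:rho}) for $K$. So $\rho_{K'}\le5A\rho_K$. \qed

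\section{Illustrations: Both Exponents Are Attained}\label{sec:ill}

\begin{proposition}[Failure of convex procedures]\label{prop:lower}
Let $\lambda:=\ln(\kappa/\epsilon)\le c\kappa$, and let $\nu\in\{1/3,1/4\}$. There is a model with $\kappa$ parameters, $n\le2\kappa$ and $\|x\|=|x_1|$, in which $\cB$ is the product of a cube and a simplex if $\nu=1/3$, and a cube if $\nu=1/4$, such that
\par{\rm(i)} some estimate has the constant error bound $C(\lambda/\kappa)^\nu$;
\par{\rm(ii)} every Gaussian-reliable region has $\max_H\rho_K(H)\ge1/4$, and every Gaussian error bound $r$ of an affine estimate has $\max_Hr(H)\ge1/12$.
\end{proposition}

\noindent{\bf Remark.} Call the \emph{price of convexity} of a model the ratio of $\inf_K\max_H\rho_K(H)$, taken over reliable regions, to the infimum of constant error bounds of all estimates. Consider models with $\kappa$ parameters and $n\le2\kappa$, and let $e^{-c\kappa}\le\epsilon\le1/\kappa$. Then $D\le3\kappa$ and $\lambda\le2\ell$. By Propositions \ref{prop:upper} and \ref{prop:lower}, the largest price is, up to absolute constants,
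\[
\Big(\frac{\kappa}{\ln(1/\epsilon)}\Big)^{1/3}\ \hbox{ over all convex $\cB$},\qquad
\Big(\frac{\kappa}{\ln(1/\epsilon)}\Big)^{1/4}\ \hbox{ over centrally symmetric $\cB$}.
\]
\hfill$\Box$

\vspace{.1in}
The next two subsections prove Proposition \ref{prop:lower}. The claim on affine estimates follows from the claim on regions by (\ref{eq:affine}). In both models the coordinate of interest is denoted by $\gamma$, and unused parameters ranging over $[-1,1]$ are added to make the dimension exactly $\kappa$. We rely on the following observation.

\begin{lemma}\label{lem:mean}
Let $K$ be Gaussian-reliable, and let $(H,\xi)$ be a Gaussian pair such that the law of $\xi$ given $H$ is log-concave. Then $\Prob\{\bE\{\xi|H\}\notin K_H\}\le e\epsilon<1/2$.
\end{lemma}

\noindent{\bf Proof.} A log-concave law gives mass at least $1/e$ to every closed half-space containing its mean (Gr\"unbaum's inequality, see \cite{LV}). If $\bE\{\xi|H\}\notin K_H$, one such half-space misses $K_H$, so that $\Prob\{\xi\notin K_H|H\}\ge1/e$. \qed

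\subsection{A simplex constraint: exponent $1/3$}

\paragraph{The model.} Put $m=\lfloor(\kappa/(8\lambda))^{1/3}\rfloor$ and $d=\lceil m^2\lambda\rceil$, so that $4dm\le\kappa$. To each $u\in\{\pm1\}^d$ we assign a Boolean $d\times m$ array $a_u$, with a single 1 in every row, in such a way that
\begin{equation}\label{eq:arrays}
\hbox{any set of at most $dm/4$ cells contains the support of $a_u$ for at most $m$ values of $u$.}
\end{equation}
To see that this is possible, place the ones independently and uniformly. By the inequality of arithmetic and geometric means, a given set of at most $dm/4$ cells contains a given support with probability at most $4^{-d}$. So (\ref{eq:arrays}) fails with probability at most $2^{dm}2^{d(m+1)}4^{-d(m+1)}<1$.

The parameter is $\beta=(\gamma,\theta,p,q)$, where $|\gamma|\le1$, $\theta\in[-1,1]^d$, and $p,q$ are nonnegative $d\times m$ arrays with $\sum_j(p_j+q_j)\le2d$. Scenarios are indexed by $u$, and there are two time steps:
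\[
\zeta_1=\theta+\xi_1,\qquad\zeta_2=\big[\theta-\gamma u;\ \Lambda(p-\gamma a_u);\ \Lambda(q+\gamma a_u)\big]+\xi_2,
\]
where $\Lambda=Cm\sqrt\lambda$. Let $\zeta_2'$ and $\xi_2'$ denote the first blocks of $\zeta_2$ and $\xi_2$.

The natural estimate $u^T(\zeta_1-\zeta_2')/d$ of $\gamma$ is badly biased when $u$ is chosen after seeing $\xi_1$. But the constraints $p,q\ge0$ already determine $\gamma$ accurately unless $u$ is on a short list which is fixed by $\beta$.

\paragraph{Convex procedures.} Let the noise be standard Gaussian and let $u=\sign(\xi_1)$. This is a Gaussian pair. Given $H$, the noise is a Gaussian vector restricted to a convex cone, hence log-concave, with mean $\sqrt{2/\pi}\,[u;0]$. By Lemma \ref{lem:mean}, this mean lies in $K_H$ for some $u$. The points $(1,u,2a_u,0)$ and $(-1,-u,0,2a_u)$ belong to $\cB$. Their half-difference $b=(1,u,a_u,-a_u)$ satisfies $H^Tb=[u;0]$. Hence $\rho_K(H)\ge\sqrt{2/\pi}$.

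\paragraph{A nonlinear estimate.} Let $\widehat p$ and $\widehat q$ be the last two blocks of $\zeta_2/\Lambda$. If some cell $j$ in the support of $a_u$ has $\widehat p_j+\widehat q_j\le10/m$, output $\widehat q_j$ for the first such $j$. Otherwise output $u^T(\zeta_1-\zeta_2')/d$.

Fix $\beta\in\cB$ and an admissible pair. The set $J=\{j:p_j+q_j>8/m\}$ has at most $dm/4$ cells. By (\ref{eq:arrays}), the deterministic list $\cL=\{w:\mathrm{supp}(a_w)\subset J\}$ has at most $m$ members. Since $u$ is a function of $H_2$, (\ref{eq:tails}) shows that the following hold together with probability at least $1-\epsilon$:
\begin{itemize}
\item the noise in every entry of $\widehat p$ and $\widehat q$ is at most $1/m$ in magnitude;
\item $|u^T\xi_2'|\le C\sqrt{d\lambda}$, and $|w^T\xi_1|\le C\sqrt{d\lambda}$ for all $w\in\cL$.
\end{itemize}
Suppose they do. In the first case of the rule, $0\le q_j\le p_j+q_j\le12/m$, so $|\widehat q_j-\gamma|\le13/m$. In the second case $\mathrm{supp}(a_u)\subset J$, so $u\in\cL$, and the error is $|u^T(\xi_1-\xi_2')|/d\le C\sqrt{\lambda/d}\le C/m$. In both cases the error is at most $C(\lambda/\kappa)^{1/3}$. \qed

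\subsection{A cube: exponent $1/4$}

\paragraph{The model.} Put $d=\lfloor(\kappa-1)/3\rfloor$ and $k=\lceil\sqrt{d\lambda}\rceil$, so that $\lambda\le k\le d$. Let $\alpha$ range over $\{\pm1\}^k$, padded by zeros to a vector of $\bR^d$. We assign to each $\alpha$ a codeword $w_\alpha\in\{\pm1\}^d$ in such a way that
\begin{equation}\label{eq:code}
\#\{\alpha:\ |w_\alpha^Tz|>3\sqrt k\,\|z\|_2\}<d\qquad\forall z\in\bR^d .
\end{equation}
If (\ref{eq:code}) fails, some signed sum $S$ of $d$ codewords with distinct indices has $\|S\|_2>3d\sqrt k$. For independent uniform codewords, $S/\sqrt d$ is sub-Gaussian as in (\ref{eq:subg}). By (\ref{eq:tails}), each of the at most $2^{(k+1)d}$ sums is this long with probability at most $2^{d/2}e^{-9kd/4}$. The product of these numbers is less than one, so a suitable assignment exists.

The parameter is $\beta=(\gamma,\theta_1,\theta_2,\theta_3)\in[-1,1]^{1+3d}$. Scenarios are indexed by pairs $(\sigma,\alpha)$ with $\sigma\in\{\pm1\}^d$. With $u=\sigma\circ w_\alpha$, the six observations are
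\[
\begin{array}{lll}
\zeta_1=\theta_1+\xi_1,&\zeta_2=\theta_2+\xi_2,&\zeta_3=\sigma\circ\theta_3+\xi_3,\\[3pt]
\zeta_4=\theta_1-\gamma u+\xi_4,\quad&\zeta_5=\theta_2-\gamma u+\xi_5,\quad&\zeta_6=\sigma\circ\theta_3-\gamma\alpha+\xi_6 .
\end{array}
\]
Now $\gamma$ can be estimated along $u$ or along $\alpha$, and feedback can bias either estimate. It cannot bias both. To align $u$ with $\xi_1+\xi_2$, it must commit to a short list of values of $\alpha$ when it announces $\sigma$, before $\xi_3$ is drawn. A convex region nevertheless has to accommodate the average of the two biases.

\paragraph{Convex procedures.} Consider two Gaussian pairs.
\begin{itemize}
\item Draw $\alpha$ uniformly and independently of the noise, and set $\sigma=\sign(\xi_1+\xi_2)\circ w_\alpha$. Then $u=\sign(\xi_1+\xi_2)$ and $\bE\{\xi|H\}=\pi^{-1/2}[u;u;0;0;0;0]$.
\item Draw $\sigma$ uniformly and independently of the noise, and let $\alpha$ consist of the signs of the first $k$ entries of $\xi_3$. Then $\bE\{\xi|H\}=\sqrt{2/\pi}\,[0;0;\alpha;0;0;0]$.
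\end{itemize}
In both pairs the scenario is uniformly distributed, and given the scenario the noise is a Gaussian vector restricted to a convex cone. By Lemma \ref{lem:mean}, for some scenario both means lie in $K_H$. The vector $b=(1,u,u,\sigma\circ\alpha)\in\cB_0$ satisfies $H^Tb=[u;u;\alpha;0;0;0]$. By convexity, $H^Tb/(2\sqrt\pi)\in K_H$, so $\rho_K(H)\ge1/(2\sqrt\pi)>1/4$.

\paragraph{A nonlinear estimate.} For a candidate value $x$ of $\gamma$, form the residuals
\[
\eta_1(x)=\zeta_1-\zeta_4-xu,\qquad\eta_2(x)=\zeta_2-\zeta_5-xu,\qquad\eta_3(x)=\zeta_3-\zeta_6-x\alpha .
\]
Note that $\eta_i(\gamma)=\xi_i-\xi_{i+3}$. With a large absolute constant $A$, accept $x$ if it passes both of the tests
\begin{gather}
|\eta_1(x)^T\eta_2(x)|\le Ak,\label{eq:t1}\\
|u^T(\eta_1(x)+\eta_2(x))|\le A\sqrt{dk}\quad\hbox{ or }\quad|\alpha^T\eta_3(x)|\le A\sqrt{k\lambda}.\label{eq:t2}
\end{gather}
Output the smallest accepted value, or zero if there is none. This requires solving only linear and quadratic inequalities in one variable.

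We first show that $\gamma$ is accepted with probability at least $1-\epsilon$, for every admissible pair. The list
\[
\cL=\{\alpha':\ |(\sigma\circ w_{\alpha'})^T(\xi_1+\xi_2)|>3\sqrt k\,\|\xi_1+\xi_2\|_2\}
\]
is a function of $(H_3,\xi_1,\xi_2)$, and by (\ref{eq:code}) it has fewer than $d$ members. Also, $u$ is a function of $H_4$, and $\alpha$ is a function of $H_6$. By (\ref{eq:tails}) and $\lambda\le d$, the following hold together with probability at least $1-\epsilon$:
\begin{itemize}
\item $\|\xi_t\|_2\le C\sqrt d$ for all $t$, and $|\xi_s^T\xi_t|\le C\sqrt{d\lambda}$ for all $s<t$;
\item $|u^T\xi_4|+|u^T\xi_5|\le C\sqrt{d\lambda}$ and $|\alpha^T\xi_6|\le C\sqrt{k\lambda}$;
\item $|\xi_3^T\alpha'|\le C\sqrt{k\lambda}$ for all $\alpha'\in\cL$.
\end{itemize}
The first item gives (\ref{eq:t1}) at $x=\gamma$. If $\alpha\notin\cL$, then $|u^T(\xi_1+\xi_2)|\le C\sqrt{dk}$, and the first alternative in (\ref{eq:t2}) holds. If $\alpha\in\cL$, the second one holds.

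It remains to show that any two accepted values $x$ and $x+\delta$ are close. If both satisfy the second alternative in (\ref{eq:t2}), then $k|\delta|\le2A\sqrt{k\lambda}$, that is, $|\delta|\le2A\sqrt{\lambda/k}$. Otherwise we may assume that $x$ satisfies the first alternative. The identity
\[
\eta_1(x+\delta)^T\eta_2(x+\delta)=\eta_1(x)^T\eta_2(x)-\delta\,u^T(\eta_1(x)+\eta_2(x))+d\delta^2
\]
and (\ref{eq:t1}) give $d\delta^2\le2Ak+A|\delta|\sqrt{dk}$, whence $|\delta|\le C\sqrt{k/d}$. By the choice of $k$, both bounds are at most $C(\lambda/\kappa)^{1/4}$. \qed

\vspace{.1in}
\noindent{\bf Remark.} Policies in \cite{JNXX} may also depend on past responses. This does not improve the guaranteed radius in either example. Setting the past responses to zero turns them into policies in our sense, and hence gives a reliable region. The noiseless data on which the confidence set of this region is wide are $\zeta=0$ in the second example, and have $\zeta_1=0$ in the first. On these data the original policies and the modified ones produce the same confidence set. \hfill$\Box$

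\section{Conclusion}

For linear models with sub-Gaussian noise, unknown feedback and finitely many scenarios, we have found the worst-case loss of convex error bounds relative to the best estimate. Up to logarithms, it is $\kappa^{1/3}$ for general convex parameter sets and $\kappa^{1/4}$ for symmetric ones, whereas for a linear form without feedback it is a constant. Non-anticipating policies achieve these factors, and in every such model they are within a logarithmic factor of any convex region. Efficient construction of the policies and the case of nonlinear links remain open.

\begin{thebibliography}{99}
\small
\bibitem{AYPS} Y. Abbasi-Yadkori, D. P\'al and C. Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
\bibitem{CaiLow} T. T. Cai and M. G. Low. An adaptation theory for nonparametric confidence intervals. \emph{Ann. Statist.} 32, 2004.
\bibitem{CA} J. Chen and I. Andrews. Optimal conditional inference in adaptive experiments. arXiv:2309.12162.
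\bibitem{DMST} Y. Deshpande, L. Mackey, V. Syrgkanis and M. Taddy. Accurate inference for adaptive linear models. \emph{ICML}, 2018.
\bibitem{Donoho} D. L. Donoho. Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22, 1994.
\bibitem{Elias} P. Elias. Error-correcting codes for list decoding. \emph{IEEE Trans. Inform. Theory} 37, 1991.
\bibitem{Fernique} X. Fernique. Int\'egrabilit\'e des vecteurs gaussiens. \emph{C. R. Acad. Sci. Paris} 270, 1970.
\bibitem{Gross} L. Gross. Logarithmic Sobolev inequalities. \emph{Amer. J. Math.} 97, 1975.
\bibitem{HW} D. Haussler and E. Welzl. $\varepsilon$-nets and simplex range queries. \emph{Discrete Comput. Geom.} 2, 1987.
\bibitem{JN09} A. Juditsky and A. Nemirovski. Nonparametric estimation by convex programming. \emph{Ann. Statist.} 37, 2009.
\bibitem{JN20} A. Juditsky and A. Nemirovski. On polyhedral estimation of signals via indirect observations. \emph{Electron. J. Stat.} 14, 2020.
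\bibitem{JNXX} A. Juditsky, A. Nemirovski, Y. Xie and C. Xu. Generalized generalized linear models: Convex estimation and online bounds. arXiv:2304.13793.
\bibitem{Kailath} T. Kailath. The innovations approach to detection and estimation theory. \emph{Proc. IEEE} 58, 1970.
\bibitem{KDLMW} K. Khamaru, Y. Deshpande, T. Lattimore, L. Mackey and M. J. Wainwright. Near-optimal inference in adaptive linear regression. arXiv:2107.02266.
\bibitem{Lattimore} T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. \emph{COLT}, 2023.
\bibitem{Li} K.-C. Li. Honest confidence regions for nonparametric regression. \emph{Ann. Statist.} 17, 1989.
\bibitem{LYGKZ} L. Lin, M. Ying, S. Ghosh, K. Khamaru and C.-H. Zhang. Statistical limits of adaptive linear models: Low-dimensional estimation and inference. arXiv:2310.00532.
\bibitem{LV} L. Lov\'asz and S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30, 2007.
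\bibitem{MS} A. Mikusheva and M. S{\o}lvsten. Linear regression with weak exogeneity. arXiv:2308.08958.
\bibitem{Talagrand} M. Talagrand. Regularity of Gaussian processes. \emph{Acta Math.} 159, 1987.
\end{thebibliography}

\end{document}
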